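# Revealed Preference without Peeling: A Short Proof of Low-Rank Recovery from Assortment Choices

Claude

*Autonomous unpublished manuscript*

Kallus and Udell bounded the error of a nuclear-norm regularized likelihood estimator for a matrix of logit preferences when each observation is one choice from a random assortment. Their proof controls the gradient and the curvature of the sample likelihood separately. The curvature bound requires a restricted set of matrices, a concentration inequality for suprema, and a peeling argument.

We give a proof that needs none of these steps. We leave the regularizer inside the supremum of the likelihood process. That supremum then has such a small mean that Markov's inequality suffices. The proof keeps the original estimator, regularization parameter, range of sample sizes and confidence level, and lowers the dependence on the assortment size from $K^{3/2}$ to $K^{1/2}$. The printed bound contains a normalization error and is false for very small entry bounds. We prove a corrected bound for every entry bound, and recover the printed one, with its constant, throughout the range where its normalization step is valid.

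## 1. INTRODUCTION

A retailer who records what each customer was shown and what she picked learns little from any one visit. If the matrix of preferences has low rank, however, the visits of one customer are informative about all the others. Kallus and Udell [2016, Theorem 3.1] quantified this effect: for $m$ customer types, $n$ items and rank $r$, on the order of $r(m+n)\log(m+n)$ choices from assortments of bounded size suffice.

The difficulty in proving such a bound is that the sample likelihood must be compared with its mean at the estimator, whose distance from the truth is random. The fluctuation one can tolerate grows with that distance. The usual remedy, *peeling*, cuts the parameter space into shells, proves a concentration bound on each, and sums the failure probabilities.

Here we let the regularizer account for all distances at once. We subtract it from the fluctuation and take one supremum over the whole feasible set. Symmetrization and contraction replace the fluctuation by a linear function and leave the regularizer untouched. By norm duality, the new supremum is *exactly zero* unless a certain random matrix has unusually large norm. The original supremum is therefore a nonnegative variable with a tiny mean, and there is no need to show that it concentrates.

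### 1.1. Related Work

Two bodies of work are relevant: recovery bounds for low-rank choice models, and the analysis of Lipschitz losses.

*Low-Rank Choice Models.* The closest work is that of Kallus and Udell [2016]. Their proof follows the restricted strong convexity approach of Negahban and Wainwright [2012]. So do the analyses of pairwise comparisons by Lu and Negahban [2014], of rankings and choices by Oh et al. [2015] and Negahban et al. [2018], and of choices with a no-purchase option by Kallus and Udell [2020]. We use no lemma from these papers. We do retain two ideas from the original proof: comparing the logit Hessian with the variance over the assortment, and attaching a random sign to each offered item.

*Lipschitz Losses and Contraction.* For Lipschitz losses of a scalar prediction, it is known that curvature is needed only for the expected loss [van de Geer 2008; Alquier et al. 2019]. It is also known that convexity can replace peeling [van de Geer 2008; Chinot et al. 2020]. That route, the simplest earlier one known to us, chooses a critical radius, proves a deviation bound for the supremum at that radius, and extends the conclusion outward along rays. Our proof omits these three steps.

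Lemma 4.2 below combines standard symmetrization with the contraction argument of Meir and Zhang [2003], in the vector form of Bertsimas and Kallus [2014] and Maurer [2016]. Our proof of it follows Maurer's, whose inductive step already allows an arbitrary additive function. Suprema with a negative offset are also familiar, notably from the work of Liang et al. [2015] on the square loss. The use of Mirsky's inequality in place of a block decomposition of the error comes from Oymak et al. [2011]. What we add is the observation that, with the estimator's own regularizer as the offset, a first-moment bound gives the full high-probability theorem.

### 1.2. Contributions

— Theorem 3.1 bounds the error by way of a single supremum. Its proof has no separate gradient bound, restricted strong convexity, concentration of suprema, peeling, critical radius or cone condition. It imports only the matrix Bernstein inequality and Mirsky's inequality.

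— Corollary 3.2 deduces the theorem of Kallus and Udell, with its normalization corrected.

— Proposition 5.1 shows that the correction is necessary, up to an absolute constant. It is not used in the proof of the bound.

## 2. PROBLEM STATEMENT AND ESTIMATOR

There are $m$ types and $n$ items, and $d=(m+n)/2$. The assortment sizes $K_1,\dots,K_T$ have any joint distribution with $2\le K_t\le K$. Given the sizes, the observations $(i_t,S_t,j_t)$ are independent. The type $i_t$ is uniform on $\{1,\dots,m\}$, the assortment $S_t$ is an independent uniform $K_t$-element subset of $\{1,\dots,n\}$, and

$$\mathbb P(j_t=j\mid i_t,S_t)=p_{tj}(\Theta^\star),\qquad p_{tj}(\Theta)=\frac{e^{-\Theta_{i_tj}}}{\sum_{k\in S_t}e^{-\Theta_{i_tk}}},\qquad j\in S_t. \tag{1}$$

We condition on the sizes throughout. The sample space is then finite, so all suprema below are measurable.

Fix $\alpha>0$, put $\gamma=\alpha/\sqrt{mn}$, and let $\mathbf 1$ be the all-ones vector. The true parameter $\Theta^\star$ belongs to

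$$\mathcal C=\{\Theta\in\mathbb R^{m\times n}:\ \Theta\mathbf 1=0,\ \|\Theta\|_\infty\le\gamma\}.$$

Here $\|\cdot\|_\infty$ is the largest absolute entry. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

*Discussion.* We make explicit two conventions that the original statement leaves unstated: assortments have at least two items, and the rank parameter $r$ is positive. Sec. 5 shows that the statement fails if either is dropped.

*Estimator.* Let

$$\ell_t(\Theta)=\log\sum_{j\in S_t}e^{\Theta_{i_tj_t}-\Theta_{i_tj}},\qquad L_T=\frac1T\sum_{t=1}^T\ell_t.$$

The estimator is any

$$\widehat\Theta\in\operatorname*{argmin}_{\Theta\in\mathcal C}\ \big\{L_T(\Theta)+\lambda\|\Theta\|_*\big\}. \tag{2}$$

## 3. MAIN RESULT

Besides the entry bound $\gamma$, two quantities govern the error.

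— *Noise level.* Let $\eta=\sqrt{Kd\log d/T}$. The regularization parameter of Kallus and Udell is $32\eta/\sqrt{mn}$, and their condition $T\le d^2\log d$ says that $\eta^2\ge K/d$.

— *Distance from rank $r$.* Let $\rho_r=\sum_{j>r}\sigma_j(\Theta^\star)$.

THEOREM 3.1. *Let $T\le d^2\log d$ and $\lambda=32\eta/\sqrt{mn}$. With probability at least $1-4/d^3$, every solution of (2) satisfies, for all integers $1\le r\le\min(m,n)$,*

$$\frac{\|\widehat\Theta-\Theta^\star\|_F}{\sqrt{mn}}\le 257\,e^{2\gamma}\eta\sqrt r+16\,e^{\gamma}\sqrt{\frac{\eta\rho_r}{\sqrt{mn}}}.$$

COROLLARY 3.2. *Let $\bar\alpha=\max\{\alpha,\sqrt{mn}/(7K)\}$. On the same event,*

$$\|\widehat\Theta-\Theta^\star\|_F\le 2048\,\bar\alpha\,e^{\frac{6\alpha}{\sqrt{mn}}}\max\left\{\sqrt{\frac{K^3d\log d}{T}}\sqrt r,\ \left(\frac{K^3d\log d}{T}\right)^{1/4}\rho_r^{1/4}\right\}. \tag{3}$$

Kallus and Udell print (3) with $\alpha$ in place of $\bar\alpha$. Between their equations (6) and (7), a factor $\sqrt{mn}$ is replaced by $\alpha$, a step that requires $\gamma\ge1$. Corollary 3.2 is exactly their inequality on the larger range $\gamma\ge1/(7K)$. For $\gamma\le1/(200K)$ their inequality is false (Sec. 5). Between these two thresholds we obtain it only up to a factor $\bar\alpha/\alpha<29$.

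## 4. PROOF OF MAIN RESULT

For $\Delta$ in $\mathcal D=\mathcal C-\Theta^\star$, define

$$f_t(\Delta)=\ell_t(\Theta^\star+\Delta)-\ell_t(\Theta^\star),\qquad F=\frac1T\sum_{t=1}^Tf_t,\qquad \bar F(\Delta)=\mathbb EF(\Delta).$$

The one random variable we need to control is

$$Z=\sup_{\Delta\in\mathcal D}\big\{\bar F(\Delta)-F(\Delta)-\lambda\|\Delta\|_*\big\}.$$

Taking $\Delta=0$ shows that $Z\ge0$. With uniform signs $\xi_{tj}$, independent of each other and of the data, set

$$W_t=\sum_{j\in S_t}\xi_{tj}\,e_{i_t}e_j^\top,\qquad W=\frac1T\sum_{t=1}^TW_t,$$

where $e_i$ denotes a standard basis vector. Three lemmas are needed. They are proved in Sec. 7.

LEMMA 4.1. *For every $\Delta\in\mathcal D$, we have $\bar F(\Delta)\ge\|\Delta\|_F^2/(4e^{2\gamma}mn)$.*

LEMMA 4.2. $\ \mathbb EZ\le\mathbb E\sup_{\Delta\in\mathcal D}\big\{4\langle W,\Delta\rangle-\lambda\|\Delta\|_*\big\}.$

LEMMA 4.3. *Let $\eta\le1$ and $\lambda=32\eta/\sqrt{mn}$. Let $X_1,\dots,X_T$ be independent mean-zero $m\times n$ matrices with $\|X_t\|_2\le\sqrt K$, $\|\mathbb EX_tX_t^\top\|_2\le K/m$ and $\|\mathbb EX_t^\top X_t\|_2\le K/n$. Then*

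$$\mathbb P\Big(\Big\|\frac1T\sum_tX_t\Big\|_2>\frac\lambda4\Big)\le2d^{-7}.$$

PROOF (THEOREM 3.1). Let $\widehat\Delta=\widehat\Theta-\Theta^\star$ and $x=\|\widehat\Delta\|_F/\sqrt{mn}$. Since $x\le2\gamma\le e^{2\gamma}$, we may assume $\eta\le1$.

We first bound $Z$. The supremum in Lemma 4.2 is zero when $\|W\|_2\le\lambda/4$, because $\langle W,\Delta\rangle\le\|W\|_2\|\Delta\|_*$. It never exceeds $8\gamma K$, because $\langle W_t,\Delta\rangle\le2\gamma K$. Lemma 4.3 applies to the $W_t$, since

$$\|W_t\|_2=\sqrt{K_t},\qquad \mathbb EW_tW_t^\top=\frac{K_t}mI,\qquad \mathbb EW_t^\top W_t=\frac{K_t}nI.$$

Hence $\mathbb EZ\le16\gamma Kd^{-7}$. Markov's inequality and $\eta^2\ge K/d$ give

$$\mathbb P(Z>\gamma\eta^2)\le\min\{1,16d^{-6}\}\le4d^{-3}.$$

Now suppose $Z\le\gamma\eta^2$. The definition of $Z$ and the optimality of $\widehat\Theta$ give

$$\bar F(\widehat\Delta)\le F(\widehat\Delta)+\lambda\|\widehat\Delta\|_*+Z\le\lambda\big(\|\Theta^\star\|_*+\|\widehat\Delta\|_*-\|\Theta^\star+\widehat\Delta\|_*\big)+\gamma\eta^2. \tag{4}$$

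The inequality of Mirsky [1960] states that $\sum_j|\sigma_j(A)-\sigma_j(B)|\le\|A-B\|_*$ for all $m\times n$ matrices $A,B$ (see also Oymak et al. [2011, Lemma 1]). Take $A=\Theta^\star$ and $B=-\widehat\Delta$. Since $a+b-|a-b|=2\min\{a,b\}$, the expression in parentheses in (4) is at most

$$2\sum_j\min\{\sigma_j(\Theta^\star),\sigma_j(\widehat\Delta)\}\le2\sum_{j\le r}\sigma_j(\widehat\Delta)+2\rho_r\le2\sqrt r\,\|\widehat\Delta\|_F+2\rho_r.$$

By Lemma 4.1 and the value of $\lambda$,

$$\frac{x^2}{4e^{2\gamma}}\le64\eta\sqrt r\,x+\frac{64\eta\rho_r}{\sqrt{mn}}+\gamma\eta^2.$$

For nonnegative numbers, $x^2\le ax+b+c$ implies $x\le a+\sqrt b+\sqrt c$. Thus

$$x\le256e^{2\gamma}\eta\sqrt r+16e^\gamma\sqrt{\frac{\eta\rho_r}{\sqrt{mn}}}+2\sqrt\gamma\,e^\gamma\eta.$$

The theorem follows from $2\sqrt\gamma\le1+\gamma\le e^\gamma$ and $r\ge1$. $\square$

PROOF (COROLLARY 3.2). The maximum in (3) is $M=\max\{K\eta\sqrt r,\sqrt{K\eta}\,\rho_r^{1/4}\}$. If $M\ge1$, use $\|\widehat\Delta\|_F\le2\alpha$. Otherwise $\rho_r\le(K\eta)^{-2}\le d/K^3\le mn/K^2$, so

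$$\sqrt{\frac{\eta\rho_r}{\sqrt{mn}}}=\sqrt\eta\,\rho_r^{1/4}\Big(\frac{\rho_r}{mn}\Big)^{1/4}\le\frac MK.$$

Also $\eta\sqrt r\le M/K$. Theorem 3.1 gives $\|\widehat\Delta\|_F\le273e^{2\gamma}\sqrt{mn}\,M/K$, and $273<2048/7$. $\square$

## 5. NECESSITY OF THE CORRECTION

The regularizer erases any signal below a level set by $\lambda$, and $\lambda$ does not depend on $\alpha$. For this reason the error bound cannot remain proportional to $\alpha$ when $\alpha$ is small.

PROPOSITION 5.1. *Fix an integer $K\ge2$ and $\gamma>0$. Let $m=n=d$ be even and sufficiently large, $K_t=K$, $T=\lfloor d^2\log d\rfloor$ and $\lambda=32\eta/d$. Let $\Theta^\star=11\eta\,\mathbf 1u^\top$, where $u\in\{\pm1\}^d$ has sum zero. Then $\Theta^\star\in\mathcal C$, and with probability at least $1-2d^{-7}$ the only solution of (2) is $\widehat\Theta=0$.*

PROOF. As $d\to\infty$ we have $\eta\to0$, so eventually $\eta\le1$ and $\Theta^\star\in\mathcal C$. Put

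$$G_t=\nabla\ell_t(0)=e_{i_t}\Big(e_{j_t}-\frac1K\sum_{j\in S_t}e_j\Big)^\top.$$

We have $|p_{tj}(\Theta^\star)-1/K|\le(e^{22\eta}-1)/K$ and $\mathbb P(i_t=i,\ j\in S_t)=K/d^2$. So each entry of $\mathbb EG_t$ has magnitude at most $(e^{22\eta}-1)/d^2$, and $\|\mathbb EG_t\|_2\le23\eta/d$ for large $d$.

Next, $\|G_t\|_2\le1$, which gives $G_tG_t^\top\preceq e_{i_t}e_{i_t}^\top$ and $G_t^\top G_t\preceq\sum_{j\in S_t}e_je_j^\top$. Centering decreases second-moment matrices, so for large $d$ Lemma 4.3 applies to $G_t-\mathbb EG_t$. With the stated probability,

$$\|\nabla L_T(0)\|_2\le23\eta/d+8\eta/d<\lambda.$$

Convexity of $L_T$ then gives $L_T(\Theta)+\lambda\|\Theta\|_*>L_T(0)$ for all $\Theta\ne0$. $\square$

The error in this example is $11\eta d$. If $K\gamma\le1/200$, the printed bound with $r=1$ equals $2048K\gamma e^{6\gamma}\eta d<10.4\,\eta d$, so it fails. The example also shows that, for this $\lambda$, the factor $K^{1/2}$ in Theorem 3.1 cannot be improved.

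We next justify the conventions of Sec. 2, keeping $\gamma$ fixed and $m=n=d$ large.

*Singleton assortments.* If every $K_t=1$, then $L_T\equiv0$ and $\widehat\Theta=0$. For $\Theta^\star=\gamma\mathbf 1u^\top$ and $T$ as above, the error is $\alpha$ while the bound is $o(\alpha)$. If instead a fraction $q>0$ of the assortments have at least two items, the lower bound in Lemma 4.1 is multiplied by $q$ and the other lemmas are unchanged. Theorem 3.1 then holds with $e^\gamma/\sqrt q$ in place of $e^\gamma$.

*Rank zero.* With $r=0$ and $\Theta^\star=0$, the bound would force $\widehat\Theta=0$. But for $T=1$ and $K=2$ we have $\lambda\to0$. The objective has derivative $-1/2+\lambda/\sqrt2<0$ at zero in the feasible direction $-G_1$, so zero is not a solution.

## 6. CONCLUSION

Recovery of low-rank preferences from choices follows from the curvature of the expected likelihood and the mean of one penalized supremum. Keeping the regularizer inside that supremum removes the need to localize the estimator or to study the curvature of the sample likelihood. It also reduces the high-probability statement to a tail bound for one matrix of random signs.

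## 7. PROOFS OF PRELIMINARY LEMMAS

PROOF (LEMMA 4.1). Fix $t$ and let $h(s)=f_t(s\Delta)$ for $s\in[0,1]$. Then $h(0)=0$, and

$$h'(0)=\Delta_{i_tj_t}-\sum_{j\in S_t}p_{tj}(\Theta^\star)\Delta_{i_tj}$$

has mean zero by (1). The second derivative is the variance of $\Delta_{i_tj}$ under the weights $p_{tj}(\Theta^\star+s\Delta)$. Each weight is at least $e^{-2\gamma}/K_t$, because $\Theta^\star+s\Delta\in\mathcal C$. Hence

$$h''(s)\ge\frac{e^{-2\gamma}}{K_t}\min_c\sum_{j\in S_t}(\Delta_{i_tj}-c)^2=\frac{e^{-2\gamma}}{2K_t^2}\sum_{j,k\in S_t}(\Delta_{i_tj}-\Delta_{i_tk})^2.$$

Two distinct items both lie in $S_t$ with probability $K_t(K_t-1)/(n(n-1))$. Also, $\Delta\mathbf 1=0$ implies $\sum_{i,j,k}(\Delta_{ij}-\Delta_{ik})^2=2n\|\Delta\|_F^2$. Therefore

$$\mathbb Eh''(s)\ge e^{-2\gamma}\,\frac{K_t-1}{K_t}\,\frac{\|\Delta\|_F^2}{m(n-1)}\ge\frac{\|\Delta\|_F^2}{2e^{2\gamma}mn}.$$

Insert this in $\mathbb Ef_t(\Delta)=\int_0^1(1-s)\,\mathbb Eh''(s)\,ds$ and average over $t$. $\square$

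PROOF (LEMMA 4.2). All suprema are over $\mathcal D$. We show that for each $t$ and each bounded deterministic $g:\mathcal D\to\mathbb R$,

$$\mathbb E\sup\{g+\mathbb Ef_t-f_t\}\le\mathbb E\sup\{g+4\langle W_t,\cdot\rangle\}. \tag{5}$$

This suffices because the pairs $(f_t,W_t)$ are independent. Apply (5) for $t=1,\dots,T$ in turn, conditioning on the other pairs and taking

$$g=-T\lambda\|\cdot\|_*+\sum_{s<t}4\langle W_s,\cdot\rangle+\sum_{s>t}(\mathbb Ef_s-f_s).$$

Dividing the resulting inequality by $T$ gives the lemma.

To prove (5), first observe that

$$f_t(\Delta)-f_t(\Delta')\le2\max_{j\in S_t}|\Delta_{i_tj}-\Delta'_{i_tj}|\le2\,\mathbb E_\xi|\langle W_t,\Delta-\Delta'\rangle|. \tag{6}$$

The first inequality holds because each exponent in $\ell_t$ changes by at most twice the maximum. The second is Jensen's inequality, applied to all signs except the one at a maximizing $j$.

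Let $f_t'$ be an independent copy of $f_t$, let $\epsilon$ be an independent uniform sign, and write $\bar g=(g(\Delta)+g(\Delta'))/2$. Then

$$\begin{aligned}
\mathbb E\sup\{g+\mathbb Ef_t-f_t\}
&\le\mathbb E\sup\{g+\epsilon(f_t'-f_t)\}\\
&\le2\,\mathbb E\sup\{g/2+\epsilon f_t\}\\
&=\mathbb E\sup_{\Delta,\Delta'}\{\bar g+f_t(\Delta)-f_t(\Delta')\}\\
&\le\mathbb E\sup_{\Delta,\Delta'}\{\bar g+2|\langle W_t,\Delta-\Delta'\rangle|\}\\
&=\mathbb E\sup\{g/2+2\langle W_t,\cdot\rangle\}+\mathbb E\sup\{g/2-2\langle W_t,\cdot\rangle\}.
\end{aligned}$$

The first line uses Jensen's inequality and the exchangeability of $f_t$ and $f_t'$. The second splits the supremum in two, and the third averages over $\epsilon$. The fourth uses (6) and moves $\mathbb E_\xi$ outside the supremum. In the fifth, the absolute value can be dropped because $\bar g$ is symmetric in $\Delta,\Delta'$. Since $W_t$ and $-W_t$ have the same law, the last line equals the right side of (5). $\square$

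PROOF (LEMMA 4.3). The matrix Bernstein inequality [Tropp 2012, Theorem 1.6] concerns independent mean-zero $m\times n$ matrices with $\|X_t\|_2\le R$. If $\|\sum_t\mathbb EX_tX_t^\top\|_2$ and $\|\sum_t\mathbb EX_t^\top X_t\|_2$ are at most $v$, then for $s\ge0$,

$$\mathbb P\Big(\Big\|\sum_tX_t\Big\|_2\ge s\Big)\le(m+n)\exp\Big(-\frac{s^2/2}{v+Rs/3}\Big).$$

Take $R=\sqrt K$, $v=TK(1/m+1/n)=2TKd/(mn)$ and $s=T\lambda/4$. Then

$$s^2=32v\log d,\qquad\frac{Rs}{3v}=\frac{4\eta\sqrt{mn}}{3\sqrt K\,d}\le\frac4{3\sqrt2}<1.$$

The probability is thus at most $2d\exp(-s^2/(4v))=2d^{-7}$. $\square$

## REFERENCES

P. Alquier, V. Cottet, and G. Lecué. 2019. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Annals of Statistics* 47. arXiv:1702.01402.

D. Bertsimas and N. Kallus. 2014. From predictive to prescriptive analytics. arXiv:1402.5481.

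G. Chinot, G. Lecué, and M. Lerasle. 2020. Robust high dimensional learning for Lipschitz and convex losses. *JMLR* 21. arXiv:1905.04281.

N. Kallus and M. Udell. 2016. Revealed preference at scale: Learning personalized preferences from assortment choices. *ACM Conference on Economics and Computation*. arXiv:1509.05113.

N. Kallus and M. Udell. 2020. Dynamic assortment personalization in high dimensions. *Operations Research* 68. arXiv:1610.05604.

T. Liang, A. Rakhlin, and K. Sridharan. 2015. Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Y. Lu and S. Negahban. 2014. Individualized rank aggregation using nuclear norm regularization. arXiv:1410.0860.

A. Maurer. 2016. A vector-contraction inequality for Rademacher complexities. *ALT*. arXiv:1605.00251.

R. Meir and T. Zhang. 2003. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4, 839–860.

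L. Mirsky. 1960. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics* 11, 50–59.

S. Negahban, S. Oh, K. Thekumparampil, and J. Xu. 2018. Learning from comparisons and choices. *JMLR* 19. arXiv:1704.07228.

S. Negahban and M. Wainwright. 2012. Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. *JMLR* 13.

S. Oh, K. Thekumparampil, and J. Xu. 2015. Collaboratively learning preferences from ordinal data. *NIPS*. arXiv:1506.07947.

S. Oymak, K. Mohan, M. Fazel, and B. Hassibi. 2011. A simplified approach to recovery conditions for low rank matrices. *ISIT*. arXiv:1103.1178.

J. Tropp. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

S. van de Geer. 2008. High-dimensional generalized linear models and the lasso. *Annals of Statistics* 36. arXiv:0804.0703.
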